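\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Learning over Multitask Graphs\\ without Negative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
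\maketitle

\begin{abstract}
Graph-regularized diffusion improves on non-cooperative learning when the tasks are smooth and the regularization strength is tuned to them. Otherwise it can be arbitrarily worse. This paper shows that a network can obtain the benefit without the risk. We derive the steady-state error under a general, possibly nonconvex, regularizer, to first order in the step-size and uniformly over the tasks. A regularizer turns out to be \emph{safe}, meaning never worse than non-cooperation, exactly when an associated function is superharmonic. Nontrivial safe regularizers with one-hop communication exist if and only if $(\omega-1)M\geq3$, where $\omega$ is the clique number of the graph and $M$ is the parameter dimension. None of them is convex. For every connected weighted graph, every $M\geq100$, and a uniform noise profile, we then construct a single pairwise regularizer that is strictly safe and adapts to the unknown smoothness. On Gaussian Markov random field tasks of any scale, it matches the best regularizer designed for that scale, up to a logarithmic factor and an additive term of order $1/M$ times a logarithm.
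\end{abstract}

\section{Introduction}

In a multitask network, agents learn distinct but related parameter vectors from streaming data. A standard way to exploit the relations among the tasks is to penalize differences between neighboring estimates~\cite{chen2014,nassif2016,hallac2015}. Nassif, Vlaski, Richard, and Sayed~\cite{partI,partII} analyzed a diffusion strategy based on the graph Laplacian regularizer with strength $\eta$. They expressed its steady-state error in terms of a variance and a bias, and concluded that a suitable $\eta>0$ improves on non-cooperative learning when the tasks are sufficiently smooth.

Both the smoothness condition and the suitable $\eta$ depend on the vectors that the agents are trying to learn. For any fixed $\eta>0$, there are tasks on which cooperation is arbitrarily harmful, an effect known as negative transfer. Related work addresses this difficulty under models for the tasks. Agents can identify neighbors that share their task when the clusters are separated~\cite{zhao2015}. They can estimate the Laplacian from non-cooperative iterates under a Gaussian Markov random field prior~\cite{wan2025,wan2026}. Linear coupling can be certified to help when data and topology are approximately compatible~\cite{xu2026}. For batch data, there are estimators that adapt to similarity or smoothness at the level of rates~\cite{duan2023,kirichenko2017}. These results leave open whether a diffusion strategy can outperform non-cooperation \emph{for all tasks}, and whether it can do so while retaining the large gains of a tuned regularizer.

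We answer both questions. We first identify exactly the graphs and dimensions for which such a regularizer exists. We then construct, on every graph and for large $M$, one that also attains the tuned gain up to logarithmic factors and a small additive term. As in~\cite{partII}, each agent keeps one iterate and sends one vector to its neighbors per iteration.

The analysis builds on several known ideas. Uniform improvement by shrinkage is Stein's phenomenon~\cite{james1961}, which has been applied to multitask averaging in~\cite{feldman2014}. Its links to recurrence and superharmonicity are due to Brown~\cite{brown1971} and Stein~\cite{stein1981}. Those results concern functions of one noisy observation. Here the regularizer acts inside the learning loop, and the iterate behaves like a draw from a posterior whose observation is the noiseless task vector. Our error expression is then the formula for posterior loss known from loss estimation~\cite{fourdrinier2003}. Diffusion limits of constant step-size recursions are classical~\cite{pflug1986,chen2022}, and ours has the form studied in~\cite{ma2015}. Products of powers of pairwise distances appear in work on many-particle Hardy inequalities~\cite{hoffmann2008,lundholm2015}.

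The closest precedent for our main construction is the spike-and-slab Laplacian prior of Kim and Gao~\cite{kim2020}. They factorize it over the edges by applying Jensen's inequality to a sum over spanning trees, in order to derive a variational algorithm; see also the resistance weights in~\cite{fan2018}. We refine their inequality so that it holds on every subset of edges, and combine it with an exponential-weights argument in the spirit of~\cite{leung2006}. The proof that the resulting regularizer never causes harm is, to our knowledge, new.

\noindent\textbf{Notation.} Random processes are written in boldface. A network vector is $x=\col\{x_1,\ldots,x_N\}$ with $x_k\in\R^M$, and $\nabla_k$ is the gradient with respect to $x_k$. For an $N\times N$ matrix $A$, we write $\|x\|_A^2=x^\top(A\otimes I_M)x$. The symbol $\preceq$ is the semidefinite order, $\delta_a$ is the unit mass at $a$, and $\log$ is the natural logarithm.

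\section{Distributed inference with arbitrary tasks}

\subsection{Problem formulation and adaptive strategy}

Consider a connected graph with $N\geq2$ agents, edge set $\cE$, and neighborhoods $\cN_k$. The edge weights $c_e>0$ are scaled so that the smallest equals one. Let $L$ be the Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\leq\cdots\leq\lambda_N$. Let $D$ be the largest weighted degree, so that $|\cN_k|\leq D$ and $\lambda_N\leq2D$. Let $\omega$ be the size of the largest clique.

Agent $k$ seeks the minimizer $w_k^o\in\R^M$ of a cost $J_k$ and has access to stochastic gradients $\widehat{\nabla J_k}$. No relation among the $w_k^o$ is assumed. Let $H_k=\nabla^2J_k(w_k^o)$, and let $R_{s,k}$ be the gradient noise covariance at $w_k^o$. With a small step-size $\mu$, the non-cooperative steady-state error covariance is $\mu\Sigma_k$ to first order, where
\begin{equation}
H_k\Sigma_k+\Sigma_kH_k=R_{s,k}.\label{eq:lyap}
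\end{equation}
We assume that the matrices $\Sigma_k$ are known and set $\Sigma=\diag\{\Sigma_k\}$. Often this amounts to one scalar per agent. For linear regression with noise variance $\sigma_{v,k}^2$, we have $\Sigma_k=\frac12\sigma_{v,k}^2I$ for any regressor covariance. For a correctly specified log-likelihood, $R_{s,k}=H_k$ and $\Sigma_k=\frac12I$. We call the case $\Sigma=\tau I$ the \emph{uniform noise profile}.

\begin{definition}{\rm(Regularizer)}
A regularizer is a $C^2$ function $\Phi:\R^{NM}\to\R$, with bounded gradient and Hessian, that is unchanged when the same vector is added to all blocks $x_k$. It is \emph{one-hop} if each $\nabla_k\Phi$ depends only on $x_k$ and $\{x_\ell:\ell\in\cN_k\}$.
\end{definition}

We study the following strategy, started from any deterministic point:
\begin{equation}
\left\{\begin{aligned}
\bpsi_{k,i}&=\bw_{k,i-1}+\sqrt\mu\,\Sigma_k\nabla_k\Phi(\bw_{i-1}/\sqrt\mu),\\
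\bw_{k,i}&=\bw_{k,i-1}-\mu\widehat{\nabla J_k}(\bpsi_{k,i}).
\end{aligned}\right.\label{eq:alg}
\end{equation}
The factor $\sqrt\mu$ measures disagreement in units of the steady-state fluctuations. Evaluating the stochastic gradient at $\bpsi_{k,i}$ adds a descent step on $\Phi$, preconditioned by $H_k\Sigma_k$, without requiring knowledge of $H_k$. When $H_k=hI$ and $\Sigma=\tau I$, this is ordinary regularized gradient descent to first order. A constant $\Phi$ gives the non-cooperative strategy.

\subsection{Summary of main results}

Let $\theta=w^o/\sqrt\mu$. Theorem~\ref{thm:msd} shows that the network mean-square deviation (MSD) relative to the true tasks is
\begin{equation}
\overline{\mathrm{MSD}}\triangleq\limsup_{i\to\infty}\frac1N\E\|w^o-\bw_i\|^2=\frac\mu N\,r_\Phi(\theta)+o(\mu),
\end{equation}
uniformly in $w^o$, for an explicit function $r_\Phi$. Non-cooperation has the constant value $r_0=\tr\Sigma$.

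Theorem~\ref{thm:threshold} shows that a nonconstant one-hop regularizer can satisfy $r_\Phi\leq r_0$ everywhere if and only if $(\omega-1)M\geq3$. For $M\geq3$ and isotropic $\Sigma_k$, Theorem~\ref{thm:log} gives a simple choice under which every individual agent benefits. For least-mean-squares (LMS) networks, this holds exactly at all sufficiently small step-sizes.

Our main result is Theorem~\ref{thm:main}. Under the uniform noise profile and for $M\geq100$, it provides one pairwise regularizer with $r_\Phi(\theta)<r_0$ for all $\theta$ that also satisfies an oracle inequality over all strengths $\eta$. One consequence, valid on every graph, is
\begin{equation}
\frac{r_\Phi(\theta)}{r_0}\leq70\left(\frac{\|\theta\|_L^2}{r_0}\right)^{1/3}+\frac{10\log N}{N}+O\!\left(\frac{\log(D\log M)}{M}\right).\label{eq:summary}
\end{equation}
Thus the gain on smooth tasks can be arbitrarily large, while no task vector incurs a loss.

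\subsection{Modeling assumptions}

We use conditions of the type adopted in~\cite{partII}, with a common constant $c\geq1$.

\begin{assumption}{\rm(Costs)}\label{as:cost}
Each $J_k$ is $C^2$ and, for all $w$, satisfies $c^{-1}I\preceq\nabla^2J_k(w)\preceq cI$ and $\|\nabla^2J_k(w)-H_k\|\leq c\|w-w_k^o\|$.
\end{assumption}

\begin{assumption}{\rm(Gradient noise)}\label{as:noise}
Let $\bs_{k,i}=\nabla J_k(\bw_k)-\widehat{\nabla J_k}(\bw_k)$ be the noise at time $i$, at any points $\bw_k$ determined by the past. Let $\E_{i-1}$ denote expectation given the past. Then $R_{s,k}\succeq c^{-1}I$ and
\begin{gather*}
\E_{i-1}\bs_{k,i}=0,\qquad\E_{i-1}\bs_{k,i}\bs_{\ell,i}^\top=0\ \ (k\neq\ell),\qquad\E_{i-1}\|\bs_{k,i}\|^4\leq c(1+\|\bw_k-w_k^o\|^4),\\
\|\E_{i-1}\bs_{k,i}\bs_{k,i}^\top-R_{s,k}\|\leq c(\|\bw_k-w_k^o\|+\|\bw_k-w_k^o\|^2).
\end{gather*}
\end{assumption}

Below, $\sup_{\mathcal P}$ ranges over all learning problems that satisfy these assumptions with the given $c$ and $\Sigma$. In particular, it ranges over all $w^o\in\R^{NM}$.

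\section{Long-term dynamics and mean-square-error performance}

Introduce the scaled error $\by_i=(\bw_i-w^o)/\sqrt\mu$ and the probability density
\begin{equation}
\rho_\theta(y)=\frac{1}{m(\theta)}\exp\left(-\tfrac12y^\top\Sigma^{-1}y-\Phi(\theta+y)\right),\label{eq:gibbs}
\end{equation}
where $m(\theta)$ is the normalizing constant. We write $\E_\theta$ for expectation under $\rho_\theta$, and put $x=\theta+y$.

\begin{lemma}{\rm(Long-term distribution)}\label{lem:limit}
Let $\mathcal C$ be the set of $C^1$ functions with $|f(y)|+\|\nabla f(y)\|\leq(1+\|y\|)^3$. Under Assumptions~\ref{as:cost} and~\ref{as:noise}, $\sup_{\mathcal P}\limsup_i\E\|\by_i\|^4$ is bounded as $\mu\to0$, and
\begin{equation}
\lim_{\mu\to0}\ \sup_{\mathcal P}\ \sup_{f\in\mathcal C}\ \limsup_{i\to\infty}\left|\E f(\by_i)-\E_{w^o/\sqrt\mu}f\right|=0.\label{eq:limit}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

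\begin{theorem}{\rm(MSD performance)}\label{thm:msd}
Let $r_{\Phi,k}(\theta)=\E_\theta\|y_k\|^2$ and $r_\Phi=\sum_kr_{\Phi,k}$. Under the same assumptions,
\[
\lim_{\mu\to0}\ \sup_{\mathcal P}\ \limsup_{i\to\infty}\left|\mu^{-1}\E\|w_k^o-\bw_{k,i}\|^2-r_{\Phi,k}(w^o/\sqrt\mu)\right|=0.
\]
Moreover,
\begin{equation}
r_{\Phi,k}(\theta)-\tr\Sigma_k=\frac{\tr(\Sigma_k^2\nabla_k^2m(\theta))}{m(\theta)}=\E_\theta\left[e^{\Phi(x)}\tr\left(\Sigma_k^2\nabla_k^2e^{-\Phi(x)}\right)\right].\label{eq:msd}
\end{equation}
\end{theorem}
\begin{proof}
The limit follows from Lemma~\ref{lem:limit}. The function $m$ is the convolution of $e^{-\Phi}$ with a Gaussian kernel. Differentiating the kernel gives $\nabla^2m/m=\Sigma^{-1}\E_\theta[yy^\top]\Sigma^{-1}-\Sigma^{-1}$, which yields the first equality. Differentiating $e^{-\Phi}$ instead yields the second.
\end{proof}

Definition~\eqref{eq:gibbs} also makes sense for the Laplacian penalty $\Phi=\frac{\eta}{2\tau}\|x\|_L^2$ with $\Sigma=\tau I$, although its gradient is unbounded. Writing
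\begin{equation}
K_\eta=(I+\eta L)^{-1},\qquad S_\eta=I-K_\eta,
\end{equation}
we obtain
\begin{equation}
r_\Phi(\theta)=\tau M\tr K_\eta+\|\theta\|^2_{S_\eta^2}.\label{eq:lap}
\end{equation}
These are the first-order variance and squared bias found in~\cite[Sec.~VI-A]{partII} for $H_k=hI$ and strength $h\eta$.

\begin{definition}{\rm(Safety)}
A regularizer is \emph{safe} if $r_\Phi(\theta)\leq r_0$ for all $\theta$. It is \emph{strictly safe} if $r_\Phi(\theta)<r_0$ for all $\theta$.
\end{definition}

By Theorem~\ref{thm:msd}, the worst-case loss relative to non-cooperation is $o(\mu)$ for a safe regularizer, and at least a positive multiple of $\mu$ for any other. Summing~\eqref{eq:msd} over the agents gives
\begin{equation}
\boxed{\Phi\text{ is safe}\iff\tr(\Sigma^2\nabla^2m)\leq0\text{ everywhere.}}\label{eq:safe}
\end{equation}
That is, $m$ must be superharmonic in the coordinates $\Sigma^{-1}\theta$.

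\section{Multitask learning benefit for all tasks}

\subsection{When safe cooperation is possible}

Nonconstant positive superharmonic functions exist only in dimension three or higher. Under one-hop communication, the dimension that matters is that of the disagreements within a single clique.

\begin{theorem}{\rm(Clique threshold)}\label{thm:threshold}
Let the $\Sigma_k$ be arbitrary positive definite matrices. If $(\omega-1)M\geq3$, there is a strictly safe one-hop regularizer. If $(\omega-1)M\leq2$, every safe one-hop regularizer is constant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

Scalar tasks therefore require four mutually connected agents, two-dimensional tasks require a triangle, and for $M\geq3$ one edge suffices. Adding agents does not help if it creates no larger clique.

\subsection{A strategy that benefits every agent}

Let $M\geq3$, $\Sigma_k=\tau_kI$, $b>0$, and $\alpha=(M-2)/2$. Choose symmetric edge coefficients $\alpha_{k\ell}>0$ with $\sum_{\ell\in\cN_k}\alpha_{k\ell}\leq\alpha$, for instance $\alpha_{k\ell}=\alpha/\max\{|\cN_k|,|\cN_\ell|\}$. Set
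\begin{equation}
\Phi(x)=\frac12\sum_{\{k,\ell\}\in\cE}\alpha_{k\ell}\log(b+\|x_k-x_\ell\|^2).\label{eq:log}
\end{equation}
The first step in~\eqref{eq:alg} becomes
\[
\bpsi_{k,i}=\bw_{k,i-1}+\sum_{\ell\in\cN_k}\frac{\mu\tau_k\alpha_{k\ell}}{\mu b+\|\bw_{k,i-1}-\bw_{\ell,i-1}\|^2}(\bw_{k,i-1}-\bw_{\ell,i-1}).
\]
By an \emph{LMS network} we mean the model $\boldsymbol d_k(i)=\bu_{k,i}w_k^o+\bv_k(i)$ with loss $\frac12(\boldsymbol d_k(i)-\bu_{k,i}w)^2$. The row vectors $\bu_{k,i}$ and the noises $\bv_k(i)$ are mutually independent, with laws that do not depend on $i$ or $w^o$. We require $\E\|\bu_{k,i}\|^8<\infty$ and $H_k=\E\bu_{k,i}^\top\bu_{k,i}\succ0$. The noise has zero mean, variance $2\tau_k>0$, and a finite fourth moment.

\begin{theorem}{\rm(Benefit to every agent)}\label{thm:log}
For the regularizer~\eqref{eq:log}, every agent $k$, and every $\theta$,
\begin{equation}
r_{\Phi,k}(\theta)\leq M\tau_k-\Gamma_k(\theta),\qquad\Gamma_k(\theta)\triangleq\sum_{\ell\in\cN_k}\frac{\tau_k^2\,\alpha\,\alpha_{k\ell}}{b+3M(\tau_k+\tau_\ell)+3\|\theta_k-\theta_\ell\|^2}.\label{eq:gain}
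\end{equation}
For an LMS network, there is a $\mu_0>0$, independent of $w^o$, such that for all $\mu<\mu_0$, all $w^o$, and all $k$,
\begin{equation}
\limsup_{i\to\infty}\E\|w_k^o-\bw_{k,i}\|^2\leq\lim_{i\to\infty}\E\|w_k^o-\bw_{k,i}^{\rm ncop}\|^2-\frac\mu2\Gamma_k(w^o/\sqrt\mu),\label{eq:exact}
\end{equation}
where $\bw_{k,i}^{\rm ncop}$ is the non-cooperative iterate with the same step-size.
\end{theorem}
\begin{proof}See Appendix~\ref{app:log}.\end{proof}

Inequality~\eqref{eq:exact} has no remainder term. It applies even to an agent whose neighbors are much noisier and are solving unrelated problems.

\subsection{Limitations of convexity}

Regularizer~\eqref{eq:log} is nonconvex, although for large $b$ the density~\eqref{eq:gibbs} remains log-concave. The next result shows that safety requires a nonconvex regularizer, and that large safe gains also require giving up log-concavity.

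\begin{lemma}{\rm(Convex designs)}\label{lem:convex}
(a) Every safe convex regularizer is constant.

\noindent(b) Let $\Sigma=\tau I$, and suppose that $\|x\|^2/(2\tau)+\Phi(x)$ is convex. If $r_\Phi\leq Ar_0$ everywhere for some $A\geq1$, then $r_\Phi\geq r_0/(225A)$ everywhere.
\end{lemma}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

\section{Safe and self-tuning cooperation}

Throughout this section, $\Sigma=\tau I$. The Hessians $H_k$ may be unknown and may differ across agents.

\subsection{Construction of the regularizer}

We first reduce the number of edges. By~\cite[Thm.~1.1]{bss2012}, the graph has a reweighted subgraph with at most $4(N-1)$ edges whose Laplacian lies between $L$ and $9L$. Raising its weights to at least one adds at most $L$. We obtain an edge set $\bar\cE\subseteq\cE$, weights $\bar c_e$, and a Laplacian $\bar L$ with
\begin{equation}
|\bar\cE|\leq4N,\qquad\bar c_e\geq1,\qquad L\preceq\bar L\preceq10L.\label{eq:sparse}
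\end{equation}

Let $\bT$ be a random spanning tree of this subgraph, with probability proportional to $\prod_{e\in T}\bar c_e$. Order the edges arbitrarily. Let $\beta_e$ be the probability that $e\in\bT$. Let $h_e$ be the conditional Shannon entropy of the indicator of this event, given the indicators of all earlier edges. Define
\begin{equation}
\xi_e(a)=\beta_e\log(5a/4)+h_e,\qquad a>0,
\end{equation}
and the constants
\begin{equation}
P=1+\lceil\log_2(DM^2)\rceil,\qquad\eta_j=\frac{2^{j-1}}{D}\ \ (1\leq j\leq P),\qquad a_0=\frac1{30D^2},\qquad p_0=\frac{a_0}{DP}.
\end{equation}
Let $\nu^0$ be the probability measure on $(0,a_0)$ with density proportional to $a^{1/D-1}$. The regularizer is
\begin{align}
\Phi^\star(x)&=-\sum_{e=\{k,\ell\}\in\bar\cE}\log\int\exp\left(-\frac{a\|x_k-x_\ell\|^2}{2\tau}\right)\nu_e(da),\label{eq:star}\\
\nu_e&=\nu^0+p_0\sum_{j=1}^P\exp\left(\frac M2\xi_e(\eta_j\bar c_e)\right)\delta_{\eta_j\bar c_e}.\label{eq:nu}
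\end{align}

With this choice, $\bpsi_{k,i}$ equals $\bw_{k,i-1}$ plus a weighted sum of the differences $\bw_{k,i-1}-\bw_{\ell,i-1}$. The weight of an edge is the mean of $a$ under the normalized integrand in~\eqref{eq:star}, and it decreases with the current disagreement on that edge. The atoms supply a range of strong couplings. The measure $\nu^0$ supplies a weak coupling with a logarithmic tail, whose gain will pay for the occasional use of a strong coupling where it does harm. All coefficients are computed once from the graph, $M$, and $\tau$.

\subsection{Network MSD relative to $w^o$}

Define
\begin{equation}
V(\eta)=\sum_{m=2}^N\log\left(1+\frac1{\eta\lambda_m}\right)=\int_\eta^\infty(\tr K_t-1)\frac{dt}{t},\qquad\varepsilon_M=\frac{40\log(40D^3P)}{M}.\label{eq:V}
\end{equation}

\begin{theorem}{\rm(Safety and adaptation)}\label{thm:main}
For every connected weighted graph and every $M\geq100$, the function $\Phi^\star$ is a strictly safe one-hop regularizer. In addition, for every $\theta$,
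\begin{equation}
\frac{r_{\Phi^\star}(\theta)}{r_0}\leq\inf_{\eta>0}\left\{\frac{10V(\eta)}{N}+\frac{50\|\theta\|_{S_\eta}^2}{r_0}\right\}+\frac{10\log N}{N}+\varepsilon_M.\label{eq:oracle}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The two terms in braces correspond to the variance and the bias in~\eqref{eq:lap}. The second is proportional to the optimal value of the Laplacian smoothing problem, since
\[
\|\theta\|^2_{S_\eta}=\min_x\left\{\|x-\theta\|^2+\eta\|x\|_L^2\right\}\leq\eta\|\theta\|_L^2.
\]
We show in Lemma~\ref{lem:forest} that $V(\eta)\leq2N/\sqrt\eta$ on every graph. Choosing $\eta=(\|\theta\|_L^2/r_0)^{-2/3}$ then gives~\eqref{eq:summary}.

Since~\eqref{eq:oracle} contains $S_\eta$ where~\eqref{eq:lap} contains $S_\eta^2$, it is not a pointwise comparison with~\eqref{eq:lap}. It is nevertheless close to the best possible under the Gaussian Markov random field model that motivates the Laplacian penalty. Let $\E^\eta$ denote the average over $\theta\sim\mathsf N(0,\tau(\eta L)^\dagger\otimes I_M)$.

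\begin{corollary}{\rm(Near-optimality at every smoothness level)}\label{cor:bayes}
Let $\eta>0$ and $\kappa=\tr K_\eta/N$. Every regularizer $\Phi$, and every Laplacian penalty, satisfies $\E^\eta r_\Phi\geq\kappa r_0$. This holds even if $\Phi$ depends on $\eta$, is not safe, and is not one-hop. For $M\geq100$, the single regularizer $\Phi^\star$ satisfies, for all $\eta>0$,
\begin{equation}
\E^\eta r_{\Phi^\star}\leq\left(80\,\kappa\log(eD/\kappa)+\varepsilon_M\right)r_0.
\end{equation}
\end{corollary}
\begin{proof}See Appendix~\ref{app:bayes}.\end{proof}

If $\tr K_t-1\leq C(\eta/t)^\gamma\tr K_\eta$ for $t\geq\eta$, then~\eqref{eq:V} gives $V(\eta)\leq CN\kappa/\gamma$. In that case the logarithmic factor can be replaced by a constant, apart from the term $10\log N/N$.

We have not optimized the constants, and~\eqref{eq:oracle} is informative only once $M$ exceeds several hundred. Some restriction on $M$ is necessary by Theorem~\ref{thm:threshold}. Like the MSD expressions in~\cite{partII}, Theorem~\ref{thm:main} describes the steady state to first order in $\mu$. We do not bound the duration of the transient, which may be long because $\rho_\theta$ can have several modes.

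\section{Conclusion}

We determined when regularized cooperation can improve on non-cooperative learning for all tasks. Safety is a superharmonicity property, and one-hop regularizers can achieve it nontrivially exactly when $(\omega-1)M\geq3$. For high-dimensional models with a uniform noise profile, one pairwise regularizer is strictly safe and nearly attains the performance available to a designer who knows the smoothness. It remains open whether such gains are compatible with a short transient, and what the smallest possible additive term in~\eqref{eq:oracle} is.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Here $C$ denotes constants that depend only on $c$, $\Sigma$, $\Phi$, and the dimensions. Let $g(y)=\Sigma\nabla\Phi(\theta+y)$, which is bounded and Lipschitz uniformly in $\theta$. Let $H=\diag\{H_k\}$ and $R_s=\diag\{R_{s,k}\}$. By the mean-value theorem,
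\begin{equation}
\by_i=\by_{i-1}-\mu\boldsymbol H_{i-1}(\by_{i-1}+g(\by_{i-1}))+\sqrt\mu\,\bs_i,\label{eq:rec}
\end{equation}
where $\boldsymbol H_{i-1}$ is determined by the past, $c^{-1}I\preceq\boldsymbol H_{i-1}\preceq cI$, and $\|\boldsymbol H_{i-1}-H\|\leq C\sqrt\mu(1+\|\by_{i-1}\|)$.

Let $\boldsymbol p$ be the right-hand side of~\eqref{eq:rec} without the noise. For small $\mu$, we have $\|\boldsymbol p\|\leq(1-\mu/c)\|\by_{i-1}\|+C\mu$, so convexity gives $\|\boldsymbol p\|^4\leq(1-\mu/c)\|\by_{i-1}\|^4+C\mu$. The noise is centered and $\E_{i-1}\|\bs_i\|^4\leq C(1+\mu^2\|\by_{i-1}\|^4)$. Hence, by Young's inequality,
\[
\E_{i-1}\|\by_i\|^4\leq\|\boldsymbol p\|^4+8\mu\|\boldsymbol p\|^2\E_{i-1}\|\bs_i\|^2+3\mu^2\E_{i-1}\|\bs_i\|^4\leq\left(1-\frac\mu{2c}\right)\|\by_{i-1}\|^4+C\mu.
\]
This proves the moment bound.

Suppose that~\eqref{eq:limit} fails. Then there are $\epsilon>0$, step-sizes $\mu_n\to0$, problems with scaled tasks $\theta_n$, functions $f_n\in\mathcal C$, and times $i_n$ such that
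\begin{equation}
|\E f_n(\by_{i_n})-\E_{\theta_n}f_n|\geq\epsilon.\label{eq:contra}
\end{equation}
We can take $i_n$ so large that $\E\|\by_i\|^4\leq C$ for all $i\geq i_n-n/\mu_n$. By the Arzel\`a--Ascoli theorem, along a subsequence, $H$ and $R_s$ converge, $f_n\to f$ locally uniformly, and $\Phi(\theta_n+\cdot)-\Phi(\theta_n)\to\Phi_\infty$ locally in $C^1$. The gradient of $\Phi_\infty$ is bounded and Lipschitz. Put $U(y)=\frac12y^\top\Sigma^{-1}y+\Phi_\infty(y)$ and $\rho\propto e^{-U}$. Dominated convergence gives $\E_{\theta_n}f_n\to\int f\rho$.

With the limiting matrices, consider the diffusion
\begin{equation}
d\boldsymbol Y_t=-H\Sigma\nabla U(\boldsymbol Y_t)\,dt+R_s^{1/2}d\boldsymbol B_t.\label{eq:sde}
\end{equation}
By~\eqref{eq:lyap}, its generator is $\varphi\mapsto e^U\operatorname{div}(e^{-U}\Sigma H\nabla\varphi)$. This integrates to zero against $\rho$ for compactly supported $\varphi$, so $\rho$ is invariant~\cite[Thm.~4.9.17]{ethier1986}. The noise is nondegenerate, and the drift is $-Hy$ plus a bounded Lipschitz function. Compact sets are therefore small, and $\|y\|^2$ is a Lyapunov function. By~\cite[Thm.~6.1]{meyn1993}, the law of $\boldsymbol Y_T$ tends to $\rho$ in total variation, uniformly over initial laws with bounded second moment.

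Fix $T$ and consider $t\mapsto\by_{i_n-\lfloor T/\mu_n\rfloor+\lfloor t/\mu_n\rfloor}$. Along a further subsequence its initial law converges. On any bounded time interval, the fourth moment of its largest jump is $O(\mu_n)$. Its accumulated conditional means and covariances differ from the integrals of the coefficients of~\eqref{eq:sde} by terms that vanish in probability, by~\eqref{eq:rec}, Assumption~\ref{as:noise}, and the moment bound. These are the hypotheses of the diffusion approximation theorem~\cite[Thm.~7.4.1]{ethier1986}. Thus $\by_{i_n}$ converges in law to $\boldsymbol Y_T$, where $\boldsymbol Y_0$ and $\boldsymbol Y_T$ have fourth moments at most $C$.

Functions in $\mathcal C$ have cubic growth, so uniform integrability and~\eqref{eq:contra} give $|\E f(\boldsymbol Y_T)-\int f\rho|\geq\epsilon$. For large $T$, this contradicts convergence in total variation together with the fourth-moment bound.\hfill$\square$

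\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\emph{Existence.} Let $n=(\omega-1)M\geq3$. Fix a largest clique and one agent in it. Let $Bx\in\R^n$ list the differences between the other blocks of the clique and the block of that agent. Put $Q=(B\Sigma^2B^\top)^{-1/2}B$ and $\Phi(x)=\frac{n-2}{2}\log(1+\|Qx\|^2)$. This is a one-hop regularizer. Since $Q\Sigma^2Q^\top=I_n$,
\[
\tr(\Sigma^2\nabla^2e^{-\Phi})=-n(n-2)(1+\|Qx\|^2)^{-(n+2)/2}<0.
\]
Strict safety follows from~\eqref{eq:msd}.

\emph{Nonexistence.} Let $(\omega-1)M\leq2$, and suppose that $\Phi$ is safe, one-hop, and nonconstant. For a nonempty set $F$ of agents, consider the mixed difference
\[
\partial_h^F\Phi(x)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\Phi(x+h_{F'}),
\]
where $h_{F'}$ agrees with $h$ on the blocks in $F'$ and is zero elsewhere. Choose $F$ maximal under inclusion such that this is not identically zero in $(x,h)$, and fix $x^0,h$ with $\partial^F_h\Phi(x^0)\neq0$.

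Since $\Phi$ is one-hop, $F$ is a clique. By maximality, $\partial_h^F\Phi$ does not depend on the blocks outside $F$. It is also invariant under common shifts. It is therefore invariant under translation by the subspace
\[
\cW=\{x:x_k=x_\ell\text{ for all }k,\ell\in F\},
\]
whose codimension is $(|F|-1)M\leq2$.

Let $u=\log m$. Condition~\eqref{eq:safe} reads $\|\Sigma\nabla u\|^2\leq-\tr(\Sigma^2\nabla^2u)$. Multiply by $\chi^2$, for a compactly supported Lipschitz function $\chi$, and integrate by parts. The Cauchy--Schwarz inequality gives
\begin{equation}
\int\chi^2\|\Sigma\nabla u\|^2\leq4\int\|\Sigma\nabla\chi\|^2.\label{eq:hardy}
\end{equation}
Fix a radius $j$. Write $\theta=(s,t)\in\cW\times\cW^\perp$ and take $\chi=\chi_1(s/T)\chi_2(t)$ with $T\geq j$. Here $\chi_1=1$ on the ball of radius $2$ and $\chi_2=1$ on the ball of radius $j$. By~\eqref{eq:hardy} and Fubini's theorem, the average of $\int_{B(s,j)}\|\nabla u\|^2$ over $\{s\in\cW:\|s\|\leq T\}$ is at most
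\[
C_j\left(\int\|\nabla\chi_2\|^2+T^{-2}\int\chi_2^2\right),
\]
where $C_j$ does not depend on $T$ or $\chi_2$. Since $\dim\cW^\perp\leq2$, the first integral can be made arbitrarily small. Use a linear cutoff in dimension one, a logarithmic cutoff in dimension two, and $\chi_2=1$ in dimension zero. Taking $T$ large afterwards, we find $\theta_j\in\cW$ with
\begin{equation}
\int_{B(\theta_j,j)}\|\nabla\log m\|^2\leq1/j.\label{eq:flat}
\end{equation}

Along a subsequence, $\Phi(\theta_j+\cdot)-\Phi(\theta_j)$ converges locally uniformly to a Lipschitz function $\Phi_\infty$. By dominated convergence, $e^{\Phi(\theta_j)}m(\theta_j+\cdot)$ converges locally in $C^1$ to the Gaussian convolution of $e^{-\Phi_\infty}$. By~\eqref{eq:flat}, this convolution is constant. Uniqueness of the Laplace transform implies that $\Phi_\infty$ is constant. But $\theta_j\in\cW$ gives $\partial_h^F\Phi_\infty(x^0)=\partial_h^F\Phi(x^0)\neq0$, a contradiction.\hfill$\square$

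\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

Let $z_\ell=x_k-x_\ell$ and $W_k=\sum_{\ell\in\cN_k}\alpha_{k\ell}/(b+\|z_\ell\|^2)$. Then $\nabla_k\Phi=\sum_\ell\alpha_{k\ell}q(z_\ell)$, where $q(z)=z/(b+\|z\|^2)$. The Cauchy--Schwarz inequality gives $\|\nabla_k\Phi\|^2\leq\alpha W_k$, and differentiation gives $\tr\nabla_k^2\Phi\geq(M-2)W_k=2\alpha W_k$. By~\eqref{eq:msd},
\[
r_{\Phi,k}=M\tau_k+\tau_k^2\,\E_\theta\left[\|\nabla_k\Phi\|^2-\tr\nabla_k^2\Phi\right]\leq M\tau_k-\tau_k^2\alpha\,\E_\theta W_k.
\]
In particular, $r_{\Phi,k}\leq M\tau_k$ for all $k$. Hence $\E_\theta\|z_\ell\|^2\leq3(\|\theta_k-\theta_\ell\|^2+M\tau_k+M\tau_\ell)$, and Jensen's inequality proves~\eqref{eq:gain}.

For~\eqref{eq:exact}, the approximation error must be small relative to $\Gamma=\Gamma_k(\theta)$, which can itself be arbitrarily small. Fix $k$. Below, $C$, $O(\cdot)$, and $o(\cdot)$ are uniform in $\theta$, and estimates involving $i$ refer to the limit superior as $i\to\infty$.

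Write $g(y)=\tau_k\nabla_k\Phi(\theta+y)=\bar g+\tilde g(y)$ with $\bar g=g(0)$. For any $\Delta,v\in\R^M$,
\[
\|q(\Delta+v)-q(\Delta)\|+\|\nabla q(\Delta+v)\|\leq C\,\frac{1+\|v\|^2}{1+\|\Delta\|^2}.
\]
When $\|v\|\leq\|\Delta\|/2$, this follows from $\|\nabla q(z)\|\leq C/(1+\|z\|^2)$. Otherwise it follows from the boundedness of $q$ and $\nabla q$. Consequently,
\begin{equation}
\|\bar g\|^2\leq C\Gamma,\qquad\|\tilde g(y)\|+\|\nabla\tilde g(y)\|\leq C\Gamma(1+\|y\|^2).\label{eq:gbound}
\end{equation}
Lemma~\ref{lem:limit} thus applies to the entries of $\tilde g/(C\Gamma)$ and $y_k\tilde g^\top/(C\Gamma)$.

Integration by parts in~\eqref{eq:gibbs} gives
\[
\E_\theta y_k=-\bar g-\E_\theta\tilde g,\qquad G\triangleq\E_\theta[y_kg^\top]=\tau_kI-\E_\theta[y_ky_k^\top].
\]
So $G$ is symmetric, $\|G\|\leq C\Gamma$ by~\eqref{eq:gbound}, and $\tr G\geq\Gamma$ by~\eqref{eq:gain}.

With $\bU_i=\bu_{k,i}^\top\bu_{k,i}$, the LMS recursion is
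\[
\by_{k,i}=(I-\mu\bU_i)\by_{k,i-1}-\mu\bU_ig(\by_{i-1})+\sqrt\mu\,\bu_{k,i}^\top\bv_k(i).
\]
Taking means and applying Lemma~\ref{lem:limit} to $\tilde g$ gives
\[
\E\by_{k,i}=(I-\mu H_k)\E\by_{k,i-1}+\mu H_k(\E_\theta y_k+o(\Gamma)).
\]
Therefore $\E\by_{k,i}=\E_\theta y_k+o(\Gamma)$. Since $\bar g$ is bounded, a second application of the lemma gives
\[
G_i\triangleq\E[\by_{k,i}g(\by_i)^\top]=(\E\by_{k,i})\bar g^\top+\E[\by_{k,i}\tilde g(\by_i)^\top]=G+o(\Gamma).
\]

Let $Z_i$ be $\E\by_{k,i}\by_{k,i}^\top$ minus its non-cooperative counterpart, and let
\[
\mathcal T(Z)=\E(I-\mu\bU_i)Z(I-\mu\bU_i)=Z-\mu(H_kZ+ZH_k)+O(\mu^2\|Z\|).
\]
Since $\E\|g(\by_i)\|^2=O(\Gamma)$, the recursion yields
\[
Z_i=\mathcal T(Z_{i-1})-\mu(G_{i-1}H_k+H_kG_{i-1}^\top)+O(\mu^2\Gamma).
\]
It follows that $Z_i+G=\mathcal T(Z_{i-1}+G)+\mu\,o(\Gamma)$. For small $\mu$, the map $\mathcal T$ contracts the Frobenius norm by the factor $1-\mu\lambda_{\min}(H_k)$. Hence the non-cooperative second moment converges, and $Z_i=-G+o(\Gamma)$. Taking traces gives $\limsup_i\tr Z_i\leq-\Gamma/2$ for all $\mu$ below a threshold that does not depend on $\theta$.\hfill$\square$

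\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

Let $n=NM$.

(a) If $\Phi$ is convex, then $m$ is log-concave by Pr\'ekopa's theorem~\cite{prekopa1973}. If $\Phi$ is nonconstant, so is $m$, and $m$ then decays at least exponentially along some ray. A positive superharmonic function is constant for $n\leq2$. For $n\geq3$, the minimum principle bounds it below by a positive multiple of $\|\theta\|^{2-n}$ outside a ball. Both alternatives are incompatible with this decay.

(b) Rescale so that $\tau=1$. After translating $\Phi$, it suffices to bound $r_\Phi(0)$. Put $\delta=\sqrt{An}$, $f=\log\rho_0$, $\mathcal I=\E_0\|\nabla f\|^2$, and $u=\delta\sqrt{\mathcal I}/n$. Integration by parts gives
\begin{equation}
n=-\E_0[x^\top\nabla f]\leq\sqrt{r_\Phi(0)\,\mathcal I},\label{eq:cr}
\end{equation}
so $u\geq1$.

The map $T(\theta)=\E_\theta x$ is continuous and satisfies $\|T(\theta)-\theta\|\leq\delta$. By Brouwer's fixed-point theorem, any point $z$ equals $T(\theta)$ for some $\theta$, with $\|\theta\|\leq\|z\|+\delta$. Under $\E_\theta$, the vector $x$ has density $\exp(f(x)+\theta^\top x-\Lambda)$, where $\Lambda\geq\theta^\top T(0)$ by Jensen's inequality. Its entropy is at most $\frac n2\log(2\pi eA)$. Since $f$ is concave,
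\[
f(z)\geq\E_\theta f(x)\geq-\tfrac n2\log(2\pi eA)-\theta^\top(z-T(0))\geq-\tfrac n2\log(2\pi eA)-(\|z\|+\delta)^2.
\]
In the other direction, averaging $f(z)\leq f(x)+\nabla f(x)^\top(z-x)$ under $\rho_0$ gives the known bound $\sup f\leq\E_0f+n$~\cite{bobkov2011}. Stam's inequality~\cite{dembo1991} states that $\E_0f\leq\frac n2\log(\mathcal I/(2\pi en))$. Therefore, for all $x$ and $z$,
\[
f(x)-f(z)\leq n(1+\log u)+(\|z\|+\delta)^2.
\]

Take $z$ at distance $\|x\|+\delta$ from $x$ in the direction $-\nabla f(x)$. Concavity gives
\[
\|\nabla f(x)\|\leq n(1+\log u)/\delta+4(\|x\|+\delta).
\]
Taking $L^2(\rho_0)$ norms yields $u\leq1+\log u+8A$. Since $\log u\leq u/e$, we obtain $u\leq15A$. By~\eqref{eq:cr}, $r_\Phi(0)\geq An/u^2\geq n/(225A)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Rescale so that $\tau=1$ and $r_0=NM$. All edges in this appendix belong to $\bar\cE$. For nonnegative weights $a=(a_e)$, let $L_a$ be their Laplacian, $K_a=(I+L_a)^{-1}$, and $S_a=I-K_a$.

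Each $\nu_e$ has bounded support and a density proportional to $a^{1/D-1}$ near zero. Under the law proportional to $e^{-a\|z\|^2/2}\nu_e(da)$, the $j$-th moment of $a$ is therefore $O((1+\|z\|^2)^{-j})$. The corresponding term of~\eqref{eq:star} has gradient $\E[a]z$ and Hessian $\E[a]I-\operatorname{Var}(a)zz^\top$, and both are bounded. Thus $\Phi^\star$ is a one-hop regularizer.

\subsection{Determinant bounds}

We use the matrix-forest theorem~\cite{chebotarev1997}. It states that $\det(I+L_a)$ is the sum, over all spanning forests, of the product of the edge weights times the product of the component sizes. We also use the matrix-tree theorem, which states that the total weight of the spanning trees is the product of the nonzero Laplacian eigenvalues divided by $N$.

\begin{lemma}{\rm(Forest bounds)}\label{lem:forest}
Let $\bar\lambda_m$ be the eigenvalues of $\bar L$. For any weights $a$, any set $F$ of edges on which $a_e>0$, and any $\eta>0$,
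\begin{align}
\sum_{e\in F}\xi_e(a_e)&\leq\log\det(I+\tfrac54L_a),\label{eq:f1}\\
\sum_{e\in\bar\cE}\xi_e(\eta\bar c_e)&=\sum_{m=2}^N\log(\tfrac54\eta\bar\lambda_m)-\log N,\label{eq:f2}\\
V(\eta)&\leq2N/\sqrt\eta.\label{eq:f3}
\end{align}
\end{lemma}
\begin{proof}
The random set $\bT\cap F$ is a forest. Apply Jensen's inequality to the forest expansion, using the law of $\bT\cap F$ and bounding the component sizes below by one. With $\mathsf H$ denoting entropy,
\[
\log\det(I+\tfrac54L_a)\geq\sum_{e\in F}\beta_e\log(\tfrac54a_e)+\mathsf H(\bT\cap F).
\]
By the chain rule, and since conditioning reduces entropy, $\mathsf H(\bT\cap F)\geq\sum_{e\in F}h_e$. This proves~\eqref{eq:f1}.

Next, $\sum_e\beta_e=N-1$ and $\sum_eh_e=\mathsf H(\bT)$. Moreover, $\mathsf H(\bT)+\sum_e\beta_e\log\bar c_e$ is the logarithm of the total weight of the spanning trees. This proves~\eqref{eq:f2}.

For~\eqref{eq:f3}, eigenvalue monotonicity allows us to replace $L$ by the Laplacian of a spanning tree with unit weights. For that tree,
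\[
e^{V(\eta)}=\frac{\det(I+\eta L)}{N\eta^{N-1}}=\frac1N\sum_B\eta^{-|B|}\prod_{j=0}^{|B|}n_j,
\]
where $B$ ranges over the sets of deleted edges and the $n_j$ are the resulting component sizes. Use $n_0\leq N$ and $n_j\leq\sqrt\eta\,e^{n_j/\sqrt\eta}$ for $j\geq1$. The expression is then at most $e^{N/\sqrt\eta}(1+\eta^{-1/2})^{N-1}\leq e^{2N/\sqrt\eta}$.
\end{proof}

\subsection{Mixture representation}

Let $\nu=\bigotimes_e\nu_e$, so that $e^{-\Phi^\star(x)}=\int\exp(-\frac12\|x\|_{L_a}^2)\,\nu(da)$. Gaussian integration shows that, under $\E_\theta$, the vector $x$ is a mixture of the laws $\mathsf N((K_a\otimes I)\theta,K_a\otimes I)$. The mixing distribution is
\begin{equation}
Q(da)\propto e^{-X(a)}\nu(da),\qquad X(a)=\frac M2\log\det(I+L_a)+\frac12\|\theta\|_{S_a}^2.
\end{equation}
Hence
\begin{equation}
r_{\Phi^\star}(\theta)=\E_Q\left[M\tr K_a+\|\theta\|^2_{S_a^2}\right]=r_0+\E_Q\Psi,\qquad\Psi(a)\triangleq\|\theta\|_{S_a^2}^2-M\tr S_a.\label{eq:mix}
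\end{equation}

Call an edge \emph{weak} if $a_e<a_0$, and \emph{strong} if $a_e$ is one of the atoms in~\eqref{eq:nu}. A strong edge has $a_e\geq1/D$. Let $\Xi(a)$ be the sum of $\xi_e(a_e)$ over the strong edges. Then
\begin{equation}
\nu(da)=e^{M\Xi(a)/2}\,\tilde\nu(da),\qquad\tilde\nu=\bigotimes_e\Big(\nu^0+p_0\sum_j\delta_{\eta_j\bar c_e}\Big).
\end{equation}

\subsection{Strict safety}

By Jensen's inequality, $\exp(\E_Q\Psi/4)\leq\E_Qe^{\Psi/4}$. It therefore suffices to prove
\begin{equation}
\int e^{-X+\Psi/4}\,d\nu<\int e^{-X}\,d\nu.\label{eq:goal}
\end{equation}
For $e=\{k,\ell\}$, put $\Delta_e=\|\theta_k-\theta_\ell\|$ and $t_e=M+\Delta_e^2/2$. Let $\nu^{\rm w}=\bigotimes_e\nu^0$. Since $\log\det(I+L_a)\leq2\sum_ea_e$ and $S_a\preceq L_a$,
\begin{equation}
\int e^{-X}d\nu\geq Z_0\triangleq\int e^{-\sum_ea_et_e}\,\nu^{\rm w}(da).\label{eq:den}
\end{equation}
We show in three steps that the left-hand side of~\eqref{eq:goal} is smaller than $Z_0$.

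\emph{Step 1: replacing strong edges by weak ones.} Given $a$, let $v\in(0,a_0)^{\bar\cE}$ be any vector that agrees with $a$ on the weak edges. Define $d_k=\sum_{e\ni k}v_e$ and, for $e=\{k,\ell\}$, $q_e=2(d_k+d_\ell)$. Note that $q_e\leq4Da_0<1/3$. We claim that
\begin{equation}
X(a)-\frac14\Psi(a)-\frac M2\Xi(a)\geq\frac M4\sum_ev_e+\sum_e(1-q_e)v_et_e.\label{eq:key}
\end{equation}
With $f(\lambda)=\log(1+\lambda)+\frac{\lambda}{2(1+\lambda)}$, we have
\begin{equation}
X-\tfrac14\Psi=\tfrac M2\tr f(L_a)+\tfrac12\|\theta\|^2_{S_a-S_a^2/2}.\label{eq:split}
\end{equation}

Consider the trace first. Let $U$ be the set of endpoints of strong edges. Let $a'$ retain only the strong edges, and let $a''$ retain only the edges with no endpoint in $U$. Their Laplacians act on disjoint sets of agents, and $f$ is increasing with $f(0)=0$. Hence $\tr f(L_a)\geq\tr f(L_{a'})+\tr f(L_{a''})$.

If $k\in U$ lies on the strong edge $e$, comparison with that edge alone gives $[S_{a'}]_{kk}\geq a_e/(1+2a_e)\geq1/(3D)$. Also, $\log(1+\frac54\lambda)\leq\log(1+\lambda)+\frac{\lambda}{4(1+\lambda)}$. By~\eqref{eq:f1},
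\[
\tr f(L_{a'})\geq\Xi(a)+\tfrac14\tr S_{a'}\geq\Xi(a)+\frac{|U|}{12D}=\Xi(a)+\tfrac52Da_0|U|\geq\Xi(a)+\tfrac52\sum_{e\cap U\neq\emptyset}v_e.
\]
The eigenvalues of $L_{a''}$ are at most $2Da_0<1/5$. In that range, $f(\lambda)\geq\frac{3\lambda}{2(1+\lambda)}\geq\frac54\lambda$. Thus $\tr f(L_{a''})\geq\frac52\sum_{e\cap U=\emptyset}v_e$, and
\begin{equation}
\tr f(L_a)\geq\Xi(a)+\tfrac52\sum_ev_e.\label{eq:trace}
\end{equation}

For the quadratic term, let $s=\lambda/(1+\lambda)$ and note that
\[
s-\frac{s^2}{2}\geq\frac{\lambda}{1+2\lambda}\geq\lambda-2\lambda^2.
\]
The middle function is operator monotone, and $L_a\succeq L_v$. Hence $S_a-S_a^2/2\succeq L_v-2L_v^2$. The Cauchy--Schwarz inequality at each agent gives $\|\theta\|_{L_v^2}^2\leq\sum_kd_k\sum_{e\ni k}v_e\Delta_e^2$. Therefore
\begin{equation}
\|\theta\|^2_{S_a-S_a^2/2}\geq\sum_e(1-q_e)v_e\Delta_e^2.\label{eq:quad}
\end{equation}
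Substituting~\eqref{eq:trace} and~\eqref{eq:quad} into~\eqref{eq:split} proves~\eqref{eq:key}.

\emph{Step 2: absorbing the atoms.} On the strong edges, we are free to choose $v_e$. Draw these values independently from the probability measure $\frac{D+1}{a_0}v\,\nu^0(dv)$; it has unit mass because $\nu^0$ has mean $a_0/(D+1)$. Under $\tilde\nu$, the atoms of an edge have total mass $Pp_0=a_0/D$. The resulting measure of $v_e$ is therefore
\[
\Big(1+\frac{D+1}{D}v\Big)\nu^0(dv)\leq e^{2v}\nu^0(dv).
\]
Exponentiating~\eqref{eq:key} and averaging gives
\begin{equation}
\int e^{-X+\Psi/4}d\nu\leq\int\exp\Big(-\Big(\frac M4-2\Big)\sum_ev_e-\sum_e(1-q_e)v_et_e\Big)\,\nu^{\rm w}(dv).\label{eq:num}
\end{equation}

\emph{Step 3: a change of variables.} Put $v'_e=(1-q_e)v_e$. In the coordinates $u_e=\log v_e$, the measure $\nu^{\rm w}$ has density proportional to $\exp(\sum_eu_e/D)$ on the convex set $(-\infty,\log a_0)^{\bar\cE}$. The map $u'_e=u_e+\log(1-q_e)$ sends this set into itself. Its Jacobian matrix is $I-G$, where
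\[
G_{e\tilde e}=\frac{2\,|e\cap\tilde e|\,v_{\tilde e}}{1-q_e}.
\]
The rows of $G$ sum to $q_e/(1-q_e)\leq1/2$. So $u\mapsto u'-u$ is a contraction in the maximum norm, and $u\mapsto u'$ is injective.

The matrix with entries $|e\cap\tilde e|$ is a Gram matrix. Hence $G$ is similar to a positive semidefinite matrix, and its eigenvalues lie in $[0,1/2]$. We have $\tr G\leq6\sum_ev_e$ and $\sum_eq_e\leq4D\sum_ev_e$. Using $1-x\geq e^{-2x}$ on $[0,1/2]$, the Jacobian determinant times the ratio of densities satisfies
\[
\det(I-G)\prod_e(1-q_e)^{1/D}\geq\exp\Big(-20\sum_ev_e\Big).
\]
The change-of-variables formula now gives
\[
\int\exp\Big(-20\sum_ev_e-\sum_ev'_et_e\Big)\,\nu^{\rm w}(dv)\leq Z_0.
\]
For $M\geq100$ we have $M/4-2>20$, so the right-hand side of~\eqref{eq:num} is strictly smaller than $Z_0$. Together with~\eqref{eq:den}, this proves~\eqref{eq:goal}.

\subsection{Oracle inequality}

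Define $Y(a)=X(a)-\frac M2\Xi(a)+\frac{MN}{2}\log\frac54$, so that $Q\propto e^{-Y}\tilde\nu$. By~\eqref{eq:f1} and the identity $\frac45(I+\frac54L_a)K_a=I-\frac15K_a$,
\[
Y(a)\geq-\frac M2\log\det\left(I-\tfrac15K_a\right)+\frac12\|\theta\|^2_{S_a}\geq\frac1{10}\left(M\tr K_a+\|\theta\|^2_{S_a^2}\right).
\]
Thus $r_{\Phi^\star}(\theta)\leq10\,\E_QY$ by~\eqref{eq:mix}.

For each $j$, the point $a=\eta_j\bar c$ has $\tilde\nu$-mass $p_0^{|\bar\cE|}$. Jensen's inequality gives
\[
e^{\E_QY}\leq\E_Qe^Y=\frac{\int d\tilde\nu}{\int e^{-Y}d\tilde\nu}\leq\Big(\frac{1+Pp_0}{p_0}\Big)^{|\bar\cE|}e^{Y(\eta_j\bar c)}\leq(31D^3P)^{4N}e^{Y(\eta_j\bar c)}.
\]
By~\eqref{eq:sparse}, $\bar\lambda_m\geq\lambda_m$ and $S_{\eta_j\bar c}\preceq S_{10\eta_j}\preceq10S_{\eta_j}$. Using~\eqref{eq:f2},
\[
Y(\eta_j\bar c)\leq\frac M2\Big(V(\eta_j)+\log\frac{5N}4\Big)+5\|\theta\|^2_{S_{\eta_j}}.
\]
Since $5N/4\leq N^2$, it follows that
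\begin{equation}
\frac{r_{\Phi^\star}(\theta)}{r_0}\leq\frac{5V(\eta_j)}N+\frac{50\|\theta\|^2_{S_{\eta_j}}}{r_0}+\frac{10\log N}N+\frac{40\log(31D^3P)}M.\label{eq:grid}
\end{equation}

For $\eta\geq1/D$, take the largest $\eta_j\leq\eta$, so that $S_{\eta_j}\preceq S_\eta$. If $j<P$, then $\eta<2\eta_j$ and $V(\eta_j)\leq2V(\eta)$. If $j=P$, then $\eta_j\geq M^2$, and~\eqref{eq:f3} gives $5V(\eta_j)/N\leq10/M$. Because $10\leq40\log(40/31)$, inequality~\eqref{eq:grid} implies the bound~\eqref{eq:oracle} at $\eta$ in both cases.

For $\eta<1/D$, we have $\eta\lambda_m<2$, so $10V(\eta)/N\geq5\log\frac32>1$. The bound then follows from safety.\hfill$\square$

\section{Proof of Corollary~\ref{cor:bayes}}\label{app:bayes}

Rescale so that $\tau=1$, and use an orthonormal eigenbasis of $L\otimes I_M$. Let $T(\theta)=\E_\theta x$. Differentiation gives $\partial_jT_j=\operatorname{Var}_\theta(x_j)\geq0$, so
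\[
r_\Phi(\theta)=\sum_j\left[\partial_jT_j(\theta)+(T_j(\theta)-\theta_j)^2\right].
\]
By shift invariance, each of the $M$ coordinates associated with $\lambda_1$ contributes exactly one.

A coordinate associated with $\lambda_m>0$ has prior variance $v=1/(\eta\lambda_m)$. Gaussian integration by parts gives $\gamma\triangleq\E^\eta\partial_jT_j=\E^\eta[\theta_jT_j]/v$. By the Cauchy--Schwarz inequality, the coordinate contributes at least $\gamma+v(1-\gamma)^2$. If $\gamma>1$, this exceeds one. If $0\leq\gamma\leq1$, it is at least $\gamma^2+v(1-\gamma)^2\geq v/(1+v)$. In both cases the contribution is at least $1/(1+\eta\lambda_m)$. Summing proves the lower bound.

For the upper bound, suppose first that $\eta<1/D$. Then $\kappa\geq1/3$ and safety suffices. Otherwise, put $t=\max\{\eta,\kappa^{-2}\}$. By~\eqref{eq:V} and~\eqref{eq:f3},
\[
V(\eta)\leq N\kappa\log(t/\eta)+V(t)\leq N\kappa\left(\log(D/\kappa^2)+2\right).
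\]
Also $\E^\eta\|\theta\|_{S_\eta}^2\leq\kappa r_0$, and $\log N/N\leq\kappa\log(e/\kappa)$ because $1/N\leq\kappa\leq1$. Averaging~\eqref{eq:oracle} gives
\[
\frac{\E^\eta r_{\Phi^\star}}{r_0}\leq\kappa\left(80+10\log D+30\log(1/\kappa)\right)+\varepsilon_M\leq80\,\kappa\log(eD/\kappa)+\varepsilon_M.
\]
This completes the proof.\hfill$\square$

\end{document}
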